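# Non-Recoverability from Selection Bias: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bareinboim, Tian, and Pearl (2014) showed that a conditional distribution $P(y|\mathbf{x})$ is determined by selection biased data exactly when $\mathbf{X}$ d-separates $Y$ from the selection node. The difficulty lies in necessity, which calls for a counterexample in every graph where the separation fails. We give one construction that serves all such graphs. It consists of fair coins and OR gates, and checking it comes down to the invertibility of a fixed $2\times 2$ matrix. The argument needs no classification of open paths and does not appeal to the completeness of d-separation. The counterexamples are binary and strictly positive, and they extend to arbitrary discrete domains and to graphs with latent variables.

## Introduction

A sample can misrepresent its population when the chance of being recorded depends on the quantities under study. If patients who feel better are less likely to attend a follow-up visit, for instance, then follow-up records understate the rate of recovery, and collecting more records does not help. Let $S=1$ denote inclusion in the sample. The analyst can learn $P(\mathbf{v}|S=1)$ and would like to know whether this distribution, together with a causal graph, determines the population quantity $P(y|\mathbf{x})$.

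$$
\begin{array}{ll}
\text{(a)}\quad S\leftarrow X\to Y \qquad\qquad & \text{(b)}\quad X\to Y\to S\\[4pt]
\text{(c)}\quad X\to S\leftarrow Y & \text{(d)}\quad S\leftarrow Z\to X\leftarrow W\to Y
\end{array}
$$

*Figure 1: Four selection mechanisms. Only (a) allows $P(y|x)$ to be recovered.*

In Fig. 1(a), $X$ separates $Y$ from $S$, so $P(y|x)=P(y|x,S=1)$. In Fig. 1(b) this identity can fail, but its failure rules out only one formula. To rule out all formulas, one needs two populations that produce the same biased data and disagree on $P(y|x)$. In this graph the selected units can themselves serve as the second population, sampled now without any preference. The same move is not generally available in Fig. 1(c), where selection can make $X$ and $Y$ dependent although the graph requires them to be independent in the population.

A general proof along these lines therefore has two tasks. It must make $Y$ depend on $S$ given $\mathbf{X}$, and it must keep the distribution of the selected units compatible with the graph.

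### Related work and Our contributions

Three lines of work bear on our argument. The first concerns recoverability itself. The result proved here is Theorem 1 of (Bareinboim, Tian, and Pearl 2014). Its authors treat Fig. 1(b) in their main text and defer the general necessity proof, which they describe as somewhat involved, to an appendix. The idea of using the selected distribution as a second population is theirs, and we retain it. Evans and Didelez (2015) study the weaker requirement of generic identifiability, which we do not consider.

The second concerns how an open path is turned into a dependence. Geiger and Pearl (1988) proved the completeness of d-separation by choosing an open path with the fewest colliders and joining each collider to the conditioning set. They show that the joining paths avoid one another and the rest of the open path, and then evaluate a Gaussian determinant on the resulting singly connected graph. Meek (1995) treated the discrete case. We borrow from Geiger and Pearl the plan of minimizing, pruning, and testing a determinant. Reading an open path as a sequence of common-ancestor connections, or treks, is also familiar (Sullivant, Talaska, and Draisma 2010; Drton et al. 2024), as is deleting the edges that leave the conditioning set (Darwiche 2009).

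The third concerns the form of a distribution after selection. Armen and Evans (2018) show that only the factors of the ancestors of $S$ are affected. We need the elementary case in which these ancestors form a chain, where the calculation is the classical conditioning of a Markov chain on its endpoint (Doob's $h$-transform).

Our contribution is a construction that avoids both case analysis and the extraction of a singly connected subgraph:

1. **Ancestry suffices.** A network of OR gates records only whether a source reaches a node, regardless of how many routes there are or how they overlap. The ancestry pattern we need follows at once from taking a shortest sequence of treks.
2. **One calculation covers all graphs.** The joint table of $S$ and $Y$ at a suitable value of $\mathbf{X}$ is always proportional to a power of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. Positivity then follows by continuity.

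Necessity is proved from the definitions. The only result quoted without proof is the soundness of d-separation, which is used for sufficiency alone.

## Recoverability without External Data

Let $G_s$ be a finite directed acyclic graph over $\mathbf{V}\cup\{S\}$, where the variables in $\mathbf{V}$ are discrete and $S$ is binary. We allow $S$ to have children. Fix $Y\in\mathbf{V}$ and a possibly empty set $\mathbf{X}\subseteq\mathbf{V}\setminus\{Y\}$. Every node counts as its own ancestor.

A distribution is *compatible* with a graph if it is a product of conditional distributions, one for each node given its parents. A *subgraph* has the same nodes and a subset of the edges. Since a factor may ignore a parent, compatibility with a subgraph of $G_s$ implies compatibility with $G_s$.

A path is *open* given $\mathbf{X}$ if none of its edges leaves a node of $\mathbf{X}$ and each of its colliders is an ancestor of a node of $\mathbf{X}$. We say that $\mathbf{X}$ *d-separates* $S$ from $Y$ if no path between them is open. The soundness theorem states that $S$ and $Y$ are then independent given $\mathbf{X}$ in every compatible distribution (Verma and Pearl 1988).

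**Definition 1** (s-Recoverability; Bareinboim, Tian, and Pearl 2014)**.** *$P(y|\mathbf{x})$ is s-recoverable from $G_s$ if any two distributions $P_1,P_2$ that are compatible with $G_s$ and satisfy $P_1(\mathbf{v}|S=1)=P_2(\mathbf{v}|S=1)>0$ for all $\mathbf{v}$ also satisfy $P_1(y|\mathbf{x})=P_2(y|\mathbf{x})$ for all $y,\mathbf{x}$.*

We begin with the feature that distinguishes Fig. 1(b) from Fig. 1(c).

**Lemma 1.** *Let $H$ be a subgraph of $G_s$ in which every ancestor of $S$ has at most one parent, and let $P_1$ be positive and compatible with $H$. Then*

$$P_2(\mathbf{v},s)=P_1(\mathbf{v}|S=1)\,P_1(s) \tag{1}$$

*is also positive and compatible with $H$.*

*Proof.* Positivity is clear. The ancestors of $S$ form a path $W_0\to\cdots\to W_m=S$, $m\ge0$, that no other edge enters, so they are a Markov chain under $P_1$. Reading $w_{-1}$ as an empty condition, Bayes' rule gives

$$P_1(w_j|w_{j-1},S=1)=P_1(w_j|w_{j-1})\,\frac{P_1(S=1|w_j)}{P_1(S=1|w_{j-1})},\qquad 0\le j<m.$$

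The product of the fractions telescopes to $P_1(S=1|w_{m-1})/P_1(S=1)$. Dividing the factorization of $P_1(\mathbf{v},S=1)$ by $P_1(S=1)$ therefore yields

$$P_1(\mathbf{v}|S=1)=\prod_{j=0}^{m-1}P_1(w_j|w_{j-1},S=1)\prod_{Z\notin An_H(S)}P_1(z|\mathbf{pa}_z),$$

where $S$ is set to $1$ wherever it occurs as a parent. This supplies a factor for each node of $\mathbf{V}$, and $P_1(s)$ supplies the factor for $S$. □

To see how a dependence can be produced, consider Fig. 1(d). Let $Z$ and $W$ be independent fair bits, and put $S=Z$, $X=Z\vee W$, and $Y=W$. Then $P(Y=1|X=1)=2/3$, whereas $P(Y=1|X=1,S=1)=1/2$. This is the familiar effect of explaining away (Berkson 1946; Pearl 1988). The next lemma finds a sequence of such patterns in any graph with an open path.

**Lemma 2.** *Suppose $\mathbf{X}$ does not d-separate $S$ from $Y$ in $G_s$. Then there is a sequence of nodes*

$$S=T_0,\ R_1,\ T_1,\ \dots,\ R_k,\ T_k=Y, \tag{2}$$

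*with $k\ge1$, $R_1,\dots,R_k\notin\mathbf{X}$, and $T_1,\dots,T_{k-1}\in\mathbf{X}$, and there is a subgraph $H$ of $G_s$ in which:*

*(i) $R_i$ is an ancestor of $T_j$ if and only if $j\in\{i-1,i\}$;*

*(ii) the nodes of $\mathbf{X}_0=\mathbf{X}\setminus\{T_1,\dots,T_{k-1}\}$ have no parents;*

*(iii) every ancestor of $S$ has at most one parent.*

*Proof.* Let $G'$ be $G_s$ without the edges leaving nodes of $\mathbf{X}$. Call a sequence (2), with the stated memberships and with repetitions allowed, a *zigzag* if each $R_i$ is an ancestor of both $T_{i-1}$ and $T_i$ in $G'$.

A zigzag exists. Take an open path from $S$ to $Y$, which necessarily lies in $G'$. List its colliders in order as $C_1,\dots,C_{k-1}$, and put $C_0=S$ and $C_k=Y$. The piece between $C_{i-1}$ and $C_i$ has the form $C_{i-1}\leftarrow\cdots\leftarrow R_i\to\cdots\to C_i$, with one arm possibly empty, and $R_i\notin\mathbf{X}$ because an edge of the path leaves it. For $0<j<k$, follow a directed path from $C_j$ to $\mathbf{X}$ and stop at its first node $T_j$ in $\mathbf{X}$, possibly $C_j$ itself. These paths also lie in $G'$, so we have a zigzag.

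Now take a zigzag with $k$ as small as possible. Suppose $R_i$ is an ancestor of $T_j$ in $G'$. If $j>i$, then $\dots,T_{i-1},R_i,T_j,\dots$ is a shorter zigzag. If $j<i-1$, then $\dots,T_j,R_i,T_i,\dots$ is a shorter one. Hence (i) holds in $G'$.

Finally, fix a directed path $\pi$ from $R_1$ to $S$ in $G'$, possibly a single node. It avoids $\mathbf{X}$. Obtain $H$ from $G'$ by deleting every edge that points into $\mathbf{X}_0$ or into a node of $\pi$, except the edges of $\pi$ itself. This gives (ii) and (iii).

Deletion creates no ancestors, so for (i) it suffices to consider a directed path $\rho$ in $G'$ from $R_i$ to $T_j$, where $j\in\{i-1,i\}$. The path avoids $\mathbf{X}_0$, whose nodes have no children in $G'$. If $i>1$, it also avoids $\pi$, since $R_i$ is not an ancestor of $S$, and so it survives in $H$. If $i=1$, follow $\pi$ from $R_1$ to the last node of $\rho$ that lies on $\pi$, and continue along $\rho$. This route lies in $H$. □

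**Theorem 1** (Bareinboim, Tian, and Pearl 2014)**.** *$P(y|\mathbf{x})$ is s-recoverable from $G_s$ exactly when $\mathbf{X}$ d-separates $S$ from $Y$.*

*Proof.* If the separation holds, soundness gives $P(y|\mathbf{x})=P(y|\mathbf{x},S=1)$, and the right side is determined by $P(\mathbf{v}|S=1)$.

Suppose it fails, and take $H$ and the sequence (2) from Lemma 2. The nodes $R_i$ are distinct by (i). Give each node $Z\in\mathbf{V}\cup\{S\}$ two bits $B_Z$ and $N_Z$, all mutually independent. The bit $B_Z$ is fair if $Z$ is one of the $R_i$ and is $0$ otherwise. The bit $N_Z$ equals $1$ with probability $\varepsilon$. In topological order, define

$$Z=\Big(B_Z\vee\bigvee_{W\in Pa_H(Z)}W\Big)\oplus N_Z, \tag{3}$$

where $\oplus$ is addition modulo $2$ and an empty OR is $0$. The resulting distribution $P^\varepsilon$ is compatible with $H$, and it is positive for $0<\varepsilon<1$. Let $\mathbf{x}^*$ assign $1$ to $T_1,\dots,T_{k-1}$ and $0$ to the nodes of $\mathbf{X}_0$, and form the table

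$$D(\varepsilon)=\big[P^\varepsilon(S=a,\ Y=b,\ \mathbf{x}^*)\big]_{a,b\in\{0,1\}}.$$

At $\varepsilon=0$, each node is the OR of the bits $B_Z$ of its ancestors. Writing $B_i$ for $B_{R_i}$, we obtain from (i)

$$S=B_1,\qquad T_j=B_j\vee B_{j+1}\quad(0<j<k),\qquad Y=B_k,$$

and the nodes of $\mathbf{X}_0$ equal $0$ by (ii). The indicator of $\mathbf{X}=\mathbf{x}^*$ is thus $\prod_{j=1}^{k-1}(B_j\vee B_{j+1})$. Summing it over the bit strings with $B_1=a$ and $B_k=b$ is matrix multiplication, so

$$D(0)=2^{-k}\begin{pmatrix}0&1\\1&1\end{pmatrix}^{k-1},\qquad \det D(0)=(-1)^{k-1}4^{-k}\neq0. \tag{4}$$

Since $\det D(\varepsilon)$ is a polynomial in $\varepsilon$, it is nonzero for some $\varepsilon\in(0,1)$. Take $P_1=P^\varepsilon$ for this $\varepsilon$, and define $P_2$ by eq. (1). By (iii) and Lemma 1, both distributions are positive and compatible with $H$, hence with $G_s$. Eq. (1) gives

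$$P_2(\mathbf{v}|S=1)=P_2(\mathbf{v})=P_1(\mathbf{v}|S=1),$$

so they produce the same biased data. However,

$$
\begin{aligned}
P_2(Y=1|\mathbf{x}^*)-P_1(Y=1|\mathbf{x}^*)
&=P_1(Y=1|\mathbf{x}^*,S=1)-P_1(Y=1|\mathbf{x}^*)\\
&=\frac{\det D(\varepsilon)}{P_1(\mathbf{x}^*,S=1)\,P_1(\mathbf{x}^*)}\neq0.
\end{aligned}
$$

Hence $P(y|\mathbf{x})$ is not s-recoverable. □

Informally, observing $\mathbf{x}^*$ reveals that a row of $k$ coins has no two adjacent zeros. This makes the first coin, which drives selection, informative about the last, which drives the outcome. The matrix in eq. (4) is the usual Fibonacci matrix for counting such rows.

## Recoverability with Prescribed Domains and Latent Variables

The proof of Theorem 1 is complete. We now check that its conclusion does not depend on our choice of binary variables or of the value $\mathbf{x}^*$.

**Corollary 1.** *Prescribe for each variable in $\mathbf{V}$ a discrete domain with at least two elements, and prescribe values $y$ and $\mathbf{x}$. If $\mathbf{X}$ does not d-separate $S$ from $Y$, there are two positive distributions on these domains, compatible with $G_s$, that agree on $P(\mathbf{v}|S=1)$ and on $P(S=1)$ but disagree on $P(y|\mathbf{x})$ at the prescribed values.*

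*Proof.* The binary distributions $P_1,P_2$ above agree on $P(S=1)$ by eq. (1). Split the domain of each $Z\in\mathbf{V}$ into two nonempty blocks labelled $0$ and $1$. For $Y$, let block $1$ be $\{y\}$. For each member of $\mathbf{X}$, let its prescribed value form a block on its own, labelled by the corresponding entry of $\mathbf{x}^*$. Fix a positive distribution on every block.

Draw bits from $P_i$ and, independently for each $Z\in\mathbf{V}$, replace its bit by a draw from the block with that label. The result is positive. It is compatible with $G_s$ because the values of a node's parents determine their bits. The same replacement is used for $i=1,2$, so agreement on $P(\mathbf{v}|S=1)$ and $P(S=1)$ persists. The new probability of $y$ given $\mathbf{x}$ is $P_i(Y=1|\mathbf{x}^*)$, and these two numbers differ. □

**Corollary 2.** *Theorem 1 remains true when $Y$ is replaced by a set $\mathbf{Y}$ disjoint from $\mathbf{X}$, and when the biased data cover only a set $\mathbf{M}$ with $\mathbf{X}\cup\mathbf{Y}\subseteq\mathbf{M}\subseteq\mathbf{V}$.*

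*Proof.* If $\mathbf{X}$ d-separates $S$ from every member of $\mathbf{Y}$, then soundness, which holds equally for sets, gives $P(\mathbf{y}|\mathbf{x})=P(\mathbf{y}|\mathbf{x},S=1)$. This is determined by $P(\mathbf{m}|S=1)$. Otherwise some $Y\in\mathbf{Y}$ is not separated from $S$. The two distributions constructed for this $Y$ agree on $P(\mathbf{v}|S=1)$, hence on $P(\mathbf{m}|S=1)$, and they disagree on a marginal of $P(\mathbf{y}|\mathbf{x})$. □

Diagrams with bidirected edges are covered by drawing each hidden common cause as a node outside $\mathbf{M}$.

## Conclusions

We have given a short proof of the characterization of s-recoverability due to Bareinboim, Tian, and Pearl. Lemma 1 shows that selection acting through a single chain yields a distribution that could itself be the population. Lemma 2 finds such a chain, together with a simple ancestry pattern, whenever the separation test fails. OR gates turn that pattern into a power of one invertible matrix, which gives Theorem 1. The same pair of models shows that the criterion is unchanged by fixing the domains, hiding covariates, or revealing the overall selection rate.
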